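# The exact price of blind sampling at quality control stations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the serial production line of Penn and Raviv, in which $N$ unreliable machines alternate with optional, error-free quality control stations (QCSs) of limited speed. Buffers are unlimited and there are no holding costs. We let products bypass a QCS, and ask how much throughput is lost if the line keeps no record of past inspections, so that each QCS simply samples a fixed fraction of the products independently at random.

We show that optimal blind sampling is always within a factor $(1+W(1/e))^2=1.6344\ldots$ of the best adaptive policy with full traceability, where $W$ is the Lambert function, and that no smaller factor holds for all lines. All-or-nothing inspection can lose a factor of $N$. We also find the exact factor for every yield of at least $1/2$, and the exact worst-case trade-off between the extra machine capacity and the extra inspection capacity that replace traceability. The constant is unchanged if QCSs miss defects independently and may repeat their tests. No constant exists if they reject good products.

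*Keywords:* Quality control; Serial production line; Random sampling; Adaptivity gap

## 1. Introduction

A classical principle in the allocation of inspection effort says that each quality control station (QCS) should inspect either every product or none. It goes back to Lindsay and Bishop [5], see also White [11], and it rests on measuring a linear cost per product. Penn and Raviv [6,7] measured profit per time unit instead. In their model a QCS can raise the throughput, by removing defective products ahead of a slow machine, but it can also become the bottleneck itself. They give a polynomial algorithm for the best all-or-nothing configuration [7], and Raviv [9] treats lines with rework.

Once QCSs have limited speed, the classical principle fails, since several slow QCSs can share work that none of them can do alone. To share it well they need to know which products have already been inspected, and where. Without this information they spend capacity on products that have just been found good, and other products slip through. We ask what the information is worth: *by what factor can a line with full traceability outproduce a line whose QCSs sample blindly?*

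Sample inspection and adaptive inspection are both listed as directions for research in [7]. Adaptive inspection under capacity limits has been studied for batch manufacturing by Yao and Zheng [12] and for wafer fabrication by Rodriguez-Verjan et al. [10]. Kodialam [4] and Condon et al. [2] maximize the throughput of capacitated tests by assigning a random route to each item. There the tests can be reordered and look for different faults, whereas here the order is fixed and each test covers all earlier operations. We know of no earlier worst-case comparison of blind and adaptive inspection on a line.

The ratio we study is an adaptivity gap in the sense of Dean et al. [3]. The closest general result is the correlation gap $e/(e-1)$ of monotone submodular functions, see Agrawal et al. [1]. It implies that sampling independently, with the same marginal probabilities as a correlated plan, removes at least a $1-1/e$ share of the defective products that the plan removes. This gives no constant bound on the throughput. The load on a station is the flow that *remains*, and keeping the marginals can multiply that flow by an arbitrarily large factor.

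We prove that for error-free QCSs the answer is nevertheless a constant, and that the best constant is
$$\rho=(1+\delta)^2=1.6344\ldots,\qquad\text{where }\ \delta e^{\delta+1}=1,\ \text{ that is, }\ \delta=W(1/e)=0.2784\ldots$$
Thus blind sampling retains more than 61% of the optimal throughput, whatever the length of the line, the failure probabilities and the speeds. On lines with a yield of 90% it retains more than 96%. The sampling rule is the simplest possible: each QCS samples as large a fraction as its speed allows. The main step of the proof bounds the blind flow by a nonlinear mean of the flows of the tracked plan. This mean changes along the line, and Pratt's comparison of certainty equivalents [8] shows that it always changes in our favor.

Section 2 defines the model and reduces adaptive policies to random configurations. Section 3 solves an auxiliary problem, that of matching the loads of a given plan by blind sampling. Section 4 derives the results on throughput and profit, Section 5 treats inspection errors, and Section 6 contains a short discussion.

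## 2. Preliminaries and notations

We use the model of [7]. Products visit the machines $M_1,\dots,M_N$ in this order, and buffers are unlimited. The operation on $M_i$ has mean duration $x_i>0$ and leaves a non-defective product non-defective with probability $p_i\in(0,1]$. Defects are permanent. The station $QC_i$ follows $M_i$, has mean inspection time $x_i'>0$, and discards exactly the defective products among those it inspects. Different products fail independently. Durations are independent of one another and of the defects, and are not known in advance. We write
$$Q_0=1,\qquad Q_i=p_1\cdots p_i,\qquad q=Q_N .$$
We call $q$ the *yield* of the line and assume $q<1$.

A *configuration* is a vector $Y\in\{0,1\}^N$, where $Y_i=1$ prescribes inspection at $QC_i$. Under $Y$, the probability that a product is still on the line after position $i$ is $X_i=X_i(Y)$, where
$$X_0=1,\qquad X_i=\begin{cases}Q_i,&Y_i=1,\\ X_{i-1},&Y_i=0.\end{cases}\tag{1}$$
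Note that $1\ge X_{i-1}\ge X_i\ge Q_i$.

A *plan* $\pi$ is a probability distribution on configurations. Each product draws its own configuration and follows it until it is finished or discarded. The *loads* of $\pi$ are
$$z_i=\mathbb E[X_i],\qquad w_i=\mathbb E[Y_iX_{i-1}].\tag{2}$$
Per product launched, $M_i$ performs $z_{i-1}$ operations and $QC_i$ performs $w_i$ inspections on average. As in [7], a production rate $a$ is *eligible* for $\pi$ if
$$a\,z_{i-1}x_i\le1\quad\text{and}\quad a\,w_ix_i'\le1,\qquad i=1,\dots,N.\tag{3}$$
Let $U(\pi)$ be the largest eligible rate. Non-defective products leave the line at rate $aq$ under every plan, so ratios of production rates are also ratios of useful output.

A plan is *blind* if $Y_1,\dots,Y_N$ are independent. Then $QC_i$ inspects each arriving product with a fixed probability $s_i$, and nothing has to be remembered. We mark the loads of a blind plan with a hat. They satisfy
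$$\hat z_0=1,\qquad \hat z_i=\hat z_{i-1}-s_i(\hat z_{i-1}-Q_i),\qquad \hat w_i=s_i\hat z_{i-1}.\tag{4}$$

Let $U_0$, $U_B$ and $U_T$ be the maxima of $U$ over single configurations, blind plans and all (*tracked*) plans, respectively. Then $U_0\le U_B\le U_T$, and $U_0$ is the largest rate available in [7].

An *adaptive policy* may launch, delay and reorder products, and decide on each inspection, using everything observed so far anywhere on the line. It learns about defects only from inspections, and a product leaves only when it is rejected or finished. The usual relaxation by expected loads shows that such policies cannot beat $U_T$.

**Observation 2.1.** *Under any adaptive policy, the expected time needed to process $n$ products is at least $n/U_T$.*

**Proof.** Fix a product $k$, and condition on all the randomness except the defects of $k$. Let $Y^k$ be the set of QCSs that would inspect $k$ if it passed all its inspections. The actual run coincides with this hypothetical run until $k$ is rejected. Hence $k$ reaches $M_i$ with conditional probability $X_{i-1}(Y^k)$, and is inspected at $QC_i$ with conditional probability $Y^k_iX_{i-1}(Y^k)$.

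Let $\pi$ be the average of the distributions of $Y^1,\dots,Y^n$. Whether a product is served at a station is settled before its duration there is observed. The expected busy times of $M_i$ and $QC_i$ are therefore $nz_{i-1}x_i$ and $nw_ix_i'$. The largest of these numbers is $n/U(\pi)\ge n/U_T$. $\square$

Two problems are treated below. In the *Load Matching Problem* we are given a plan and seek a blind plan whose loads are not much larger. In the *Throughput Problem* we seek the worst-case value of $U_T/U_B$.

## 3. The Load Matching Problem

All the upper bounds for blind sampling come from the following rule.

**Algorithm 3.1.** (*Blind Sampling Algorithm*).

**Input:** *The probabilities $p_i$ and inspection budgets $b_1,\dots,b_N\ge0$.*

**Output:** *A blind plan.*

*Set $\hat z_0=1$. For $i=1,\dots,N$, set $s_i=\min\{1,b_i/\hat z_{i-1}\}$ and compute $\hat z_i$ from* (4).

**Proposition 3.2.** *Algorithm 3.1 takes $O(N)$ arithmetic operations. Its output satisfies $\hat w_i\le b_i$ for all $i$, and minimizes all the $\hat z_i$ simultaneously among blind plans with this property.*

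**Proof.** Let $T_i(z)=Q_i+(z-Q_i)\max\{0,1-b_i/z\}$. Every blind plan within the budgets satisfies $\hat z_i\ge T_i(\hat z_{i-1})$, and the algorithm attains equality. Since $T_i$ is nondecreasing on $[Q_i,\infty)$, minimality follows by induction. The other assertions are immediate. $\square$

When the total flow is $t$ and the non-defective flow is $Q$, a blindly chosen product is defective with probability $1-Q/t$. The reciprocal of this probability is the derivative of
$$F_Q(t)=t+Q\ln(t-Q),\qquad t>Q>0.$$
So $F_Q$ measures the inspection effort needed to reduce the flow. It is increasing and concave, and maps $(Q,\infty)$ onto $\mathbb R$.

**Lemma 3.3.** *Let $z>Q$, $0\le s<1$ and $z'=z-s(z-Q)$. Then*
$$sz\le F_Q(z)-F_Q(z')\le\frac{sz}{1-s}.$$

**Proof.** The difference equals $s(z-Q)-Q\ln(1-s)$, and $s\le-\ln(1-s)\le s/(1-s)$. $\square$

For a random variable $Z$ with values in a compact subset of $(Q,\infty)$, define
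$$\mu_Q(Z)=F_Q^{-1}\big(\mathbb E\,F_Q(Z)\big).$$
The next lemma is an instance of Pratt's comparison of certainty equivalents [8].

**Lemma 3.4.** *If $0<R\le Q$, then $\mu_Q(Z)\le\mu_R(Z)\le\mathbb E Z$.*

**Proof.** The second inequality is Jensen's inequality for $F_R$. For the first, write $F_Q=g\circ F_R$ on $(Q,\infty)$. Then $g'(F_R(t))=(t-R)/(t-Q)$, which is nonincreasing in $t$, so $g$ is concave. Hence
$$F_Q(\mu_Q(Z))=\mathbb E\,g(F_R(Z))\le g(\mathbb E\,F_R(Z))=F_Q(\mu_R(Z)).\qquad\square$$

Let $h$ be a concave nondecreasing function on $[q,1]$ with $h(1)\ge1$ and $h(t)>t$ for $t<1$. We call $h$ *$\beta$-admissible* if
$$F_Q(h(X))-F_Q(h(Q))\le\beta X\qquad\text{whenever } q\le Q\le X\le1\text{ and }Q<1.\tag{5}$$
Condition (5) concerns a single complete inspection. The following proposition extends it to arbitrary plans, in which groups of products with different histories are inspected in any interleaved fashion.

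**Proposition 3.5.** *Let $h$ be $\beta$-admissible and let $\pi$ be a plan. If $b_i\ge\beta w_i$ for all $i$, then the output of Algorithm 3.1 satisfies $\hat z_i\le h(z_i)$ for all $i$.*

**Proof.** If $Q_i=1$, then $\hat z_i=z_i=1\le h(1)$. For the indices with $Q_i<1$ we prove by induction that
$$\hat z_i\le\mu_{Q_i}(h(X_i)).\tag{6}$$
This suffices, because $\mu_{Q_i}(h(X_i))\le\mathbb E\,h(X_i)\le h(z_i)$.

Write $Q=Q_i$. We first claim that
$$\hat z_{i-1}\le\mu_Q(h(X_{i-1})).\tag{7}$$
If $Q_{i-1}=1$, the two sides are $1$ and $h(1)$. Otherwise (7) follows from (6) for $i-1$ and Lemma 3.4, since $Q\le Q_{i-1}$.

If $\hat z_i=Q$, then (6) holds, as its right-hand side exceeds $Q$. Otherwise $\hat z_{i-1}>Q$ and $s_i<1$, so $s_i\hat z_{i-1}=b_i\ge\beta w_i$. By Lemma 3.3 and (7),
$$F_Q(\hat z_i)\le F_Q(\hat z_{i-1})-\beta w_i\le\mathbb E\big[F_Q(h(X_{i-1}))-\beta Y_iX_{i-1}\big].$$
When $Y_i=0$, the expression in brackets equals $F_Q(h(X_i))$. When $Y_i=1$, it is at most $F_Q(h(Q))=F_Q(h(X_i))$ by (5). This proves (6). $\square$

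We need three admissible functions. For $\sigma>0$, let $\omega=\omega(\sigma)>0$ be the unique solution of
$$\sigma\omega\,e^{\sigma+\omega+2}=1.\tag{8}$$
The function $\omega$ is decreasing, and $\omega(\delta)=\delta$. For $1/2\le q<1$, put
$$\rho_q=1+\frac{q}{1+q}\,W\!\left(\frac{1-q^2}{e\,q^2}\right).\tag{9}$$
Here $W$ is the inverse of $t\mapsto te^t$ on $[0,\infty)$. Equivalently, $\eta=\rho_q-1$ is the positive solution of
$$\ln(y/\eta)=1+\eta(2+y),\qquad y=(1-q)/q.\tag{10}$$

**Proposition 3.6.**

1. *For $\sigma>0$, the function $h(t)=(1+\sigma)t$ is $(1+\sigma)(1+\omega)$-admissible.*
2. *The function $h_0(t)=t+(1-t)/e$ is $1$-admissible.*
3. *For $1/2\le q<1$, the function $h(t)=\min\{\rho_qt,\,h_0(t)\}$ is $\rho_q$-admissible.*

**Proof.** In each case only (5) needs checking.

For part 1, put $v=(1+\sigma)X/Q-1$. The left-hand side of (5) is $Q[v-\sigma+\ln(v/\sigma)]$. By (8), $\ln(v/\sigma)=\ln(\omega v)+\sigma+\omega+2$. Since $\ln(\omega v)\le\omega v-1$, we get
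$$v-\sigma+\ln(v/\sigma)\le(1+\omega)(1+v),\qquad\text{with equality for }v=1/\omega.\tag{11}$$
As $Q(1+v)=(1+\sigma)X$, this is (5).

For part 2, we have $h_0(X)-h_0(Q)\le X-Q$ and $h_0(X)-Q\le1-Q=e\,(h_0(Q)-Q)$. Hence the left-hand side of (5) is at most $(X-Q)+Q=X$.

For part 3, note that $y\le1$ and $\ln4<3/2$, so (10) gives $\eta<1/4$. If $h(Q)=h_0(Q)$, then (5) follows from part 2 and $h(X)\le h_0(X)$. Suppose that $h(Q)=\rho_qQ$, and put $v=(1-Q)/Q\le y$. The function $\ln v-\eta v$ increases on $(0,1]$, so (10) yields $\ln(v/\eta)\le1+\eta(2+v)$. Therefore
$$F_Q(1)-F_Q(\rho_qQ)=1-\rho_qQ+Q\ln(v/\eta)\le\rho_q,\qquad\text{with equality for }Q=q.\tag{12}$$
On $(Q,1]$ we have $F_Q'\ge1/(1-Q)\ge2$. Since $2(1-1/e)>5/4>\rho_q$,
$$F_Q(1)-F_Q(h(X))\ge2(1-h_0(X))=2(1-1/e)(1-X)\ge\rho_q(1-X).$$
Subtracting this inequality from (12) gives (5). $\square$

The matching lower bounds all come from one family. For a real $K>1$ and positive integers $m,n$, the *block line* $B(K,m,n)$ has $N=mn+1$ machines. Its first $mn$ positions form $m$ consecutive blocks of $n$ positions each. The first machine of each block has $p_i=1/K$, and all other machines have $p_i=1$. The *reference plan* inspects a product at one uniformly chosen QCS of each block, and nowhere else. Its loads satisfy
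$$z_{kn}=K^{-k},\qquad w_i=K^{1-k}/n\quad\text{for } i\text{ in block }k.$$
We set $x_i=1/z_{i-1}$ for all $i$, $x_i'=1/w_i$ for $i<N$, and $x_N'=1$. The rate $1$ is eligible for the reference plan and $x_1=1$, so $U_T=1$. From now on $F(t)=F_1(t)=t+\ln(t-1)$.

**Lemma 3.7.** *Let a blind plan on $B(K,m,n)$ satisfy $\hat w_i\le\beta w_i$ for $i<N$, where $n>\beta K$. Put $u_k=K^k\hat z_{kn}$ and $\beta_n=\beta/(1-\beta K/n)$. Then $u_0=1$, and for $k=1,\dots,m$ we have $u_k>1$ and*
$$F(Ku_{k-1})-F(u_k)\le\beta_nK.\tag{13}$$

**Proof.** In block $k$ the non-defective flow is $Q=K^{-k}$, and $\hat w_i\le\beta KQ/n$. The total flow is at least $Q$, so $s_i\le\beta K/n<1$. The total flow enters the block at $Ku_{k-1}Q>Q$, and therefore stays above $Q$. Summing the upper bound of Lemma 3.3 over the block gives
$$F_Q(Ku_{k-1}Q)-F_Q(u_kQ)\le\beta_nKQ.$$
Now use $F_Q(tQ)=QF(t)+Q\ln Q$. $\square$

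Call a pair $(\alpha,\beta)$ of positive numbers *universal* if, for every line and every plan, some blind plan satisfies $\hat z_i\le\alpha z_i$ and $\hat w_i\le\beta w_i$ for all $i$. In other words, machines that are $\alpha$ times faster and QCSs that are $\beta$ times faster always make up for the loss of traceability.

**Theorem 3.8.** *Let $\alpha>1$ and $\sigma=\min\{\alpha-1,\delta\}$. The pair $(\alpha,\beta)$ is universal if and only if*
$$\beta\ge(1+\sigma)(1+\omega(\sigma)).$$
*If this inequality fails, then on some block line no blind plan satisfies $\hat z_i\le\alpha z_i$ and $\hat w_i\le\beta w_i$ for all $i<N$.*

In particular $(1+\delta,\rho)$ is universal, and no finite $\alpha$ allows a value of $\beta$ below $\rho$.

**Proof.** Sufficiency follows from Proposition 3.5 and part 1 of Proposition 3.6, with $b_i=\beta w_i$.

For necessity, let $\beta<\beta^*=(1+\sigma)(1+\omega)$ and take
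$$K=\frac{1+1/\omega}{1+\sigma}.$$
By (8) we have $\sigma\omega<1$, so $K>1$. Also $\sigma\le\delta\le\omega$, which gives $\sigma\le1/K$, with equality when $\sigma=\delta$. For $u>1$ let $G(u)=F(Ku)-F(u)$. Then
$$G'(u)=\frac{u(K-1)(Ku-K-1)}{(Ku-1)(u-1)}.$$
Thus $G$ decreases up to $1+1/K$ and increases afterwards, and its minimum on $(1,\alpha]$ is attained at $1+\sigma$. Since $K(1+\sigma)-1=1/\omega$, the equality case of (11) gives $G(1+\sigma)=\beta^*K$.

Choose $n>\beta K$ so large that $\beta_n<\beta^*$. Suppose that a blind plan on $B(K,m,n)$ satisfies the stated bounds. Then $1<u_k\le\alpha$ for $k\ge1$. By (13), $F(u_1)\ge F(K)-\beta_nK$, and for $k\ge2$,
$$F(u_k)-F(u_{k-1})\ge G(u_{k-1})-\beta_nK\ge(\beta^*-\beta_n)K>0.$$
For large $m$ this contradicts $F(u_m)\le F(\alpha)$. $\square$

The second admissible function shows what can be done with no additional inspection capacity.

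**Corollary 3.9.** *For every plan there is a blind plan with $\hat w_i\le w_i$ and $1-\hat z_i\ge(1-1/e)(1-z_i)$ for all $i$. The constant $1-1/e$ is best possible.*

**Proof.** Apply Proposition 3.5 with $h_0$ and $b_i=w_i$. On $B(K,1,n)$ the reference plan removes all defective products before $M_N$, while a blind plan leaves the share $(u_1-1)/(K-1)$ of them. With $\beta=1$, inequality (13) and $u_1\le K$ show that this share is at least $e^{-\beta_nK}$. Let $n\to\infty$ and then $K\to1$. $\square$

The constant is that of the correlation gap [1]. The difference is that Corollary 3.9 keeps the loads of the QCSs within their original values, rather than keeping the marginals of $Y$.

## 4. The Throughput Problem

We begin with a small line on which the three kinds of inspection give three different rates.

**Example 4.1.** Let $N=3$, $p=(1/2,1,1)$, $x=(1,1,2)$ and $x'=(2,2,2)$. Every configuration sends the full flow through a station of mean duration $2$, so $U_0=1/2$. Inspecting half of the products at $QC_1$ and the other half at $QC_2$ gives $U_T=1$.

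For blind sampling at a rate $a\in[3/4,1]$, put $b=1/(2a)$. Algorithm 3.1 gives $\hat z_1=1-b/2$ and $\hat z_2=1-3b/2+b/(2-b)$. Machine $M_3$ requires $\hat z_2\le b$, that is, $5b^2-10b+4\le0$. By Proposition 3.2, $U_B=(5+\sqrt5)/8\approx0.905$.

The loss caused by all-or-nothing inspection grows with the length of the line.

**Proposition 4.2.** *Every line satisfies $U_T\le\min\{N,1/q\}\,U_0$. Over lines with $N$ machines, both $U_T/U_0$ and $U_B/U_0$ have supremum $N$. Over lines with yield $q$, the maximum of $U_T/U_0$ is $1/q$.*

**Proof.** Fix $a>U_0$. Call a position $j$ *reachable* if $j=0$, or if some configuration with $Y_j=1$ satisfies (3) at rate $a$ for all indices up to $j$. Let $i$ be the last reachable position, and take a configuration that reaches it and inspects nothing afterwards. The rate $a$ is not eligible for this configuration, so there is a first $k>i$ with $aQ_ix_k>1$. For $i<j<k$ we have $aQ_ix_j'>1$, since otherwise $j$ would be reachable.

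Every configuration satisfies
$$X_{k-1}+\sum_{i<j<k}Y_jX_{j-1}\ge X_i\ge Q_i,$$
because either the first nonzero term of the sum or $X_{k-1}$ equals $X_i$. Taking expectations under an optimal plan, we obtain
$$U_TQ_i\le\frac1{x_k}+\sum_{i<j<k}\frac1{x_j'}<NaQ_i.$$
Hence $U_T\le NU_0$. Moreover, $z_i\ge q$ for every plan, and the empty configuration has rate $\min_i1/x_i$. This gives $U_T\le U_0/q$.

For $N\ge2$, take $p_1=\varepsilon$ and all other $p_i=1$. Let $x_i=1/N$ for $i<N$, and let $x_N$ and all the $x_i'$ equal $1$. Then $U_0=1$. Consider the blind plan with $s_i=1/(N-i+1)$ for $i<N$ and $s_N=0$. As $\varepsilon\to0$, its loads satisfy $\hat z_i\to(N-i)/N$ and $\hat w_i\to1/N$ for $i<N$, so its rate tends to $N$.

Finally, consider $B(1/q,1,n)$ with $n\ge1/q$. A configuration that uses a QCS of the block has rate at most $1/n$, and any other has rate at most $q$. Thus $U_0\le q$, while $U_T=1$. $\square$

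We can now prove the main result.

**Theorem 4.3.** *Consider lines with error-free QCSs, as in Section 2.*

1. *Over all lines, $\ \sup U_T/U_B=\rho=(1+W(1/e))^2$.*
2. *Over lines with a given yield $q\in[1/2,1)$, $\ \sup U_T/U_B=\rho_q$, where $\rho_q$ is given by* (9).

*If $0<a\le U_T/\rho$ (respectively, $0<a\le U_T/\rho_q$), then $a$ is eligible for the output of Algorithm 3.1 with budgets $b_i=1/(ax_i')$.*

**Proof.** Let $\beta$ be $\rho$ in case 1 and $\rho_q$ in case 2. By Proposition 3.6 there is a $\beta$-admissible function with $h(t)\le\beta t$. Let $\pi$ attain $U_T$, and let $a\le U_T/\beta$. Then
$$b_i=\frac1{ax_i'}\ge\frac{\beta}{U_Tx_i'}\ge\beta w_i.$$
The algorithm respects these budgets, so no QCS is overloaded. By Proposition 3.5, $a\hat z_{i-1}x_i\le U_Tz_{i-1}x_i\le1$, so no machine is overloaded either. This proves the last assertion and the two upper bounds.

For the lower bounds, observe that on a block line a blind plan with eligible rate $1/\beta$ satisfies $\hat z_i\le\beta z_i$ and $\hat w_i\le\beta w_i$ for $i<N$. If $1+\delta\le\beta<\rho$, then Theorem 3.8 with $\alpha=\beta$ provides a block line with no such plan. On that line $U_T/U_B>\beta$.

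Now let $1<\beta<\rho_q$ and $K=1/q$. If $1/\beta$ is eligible for a blind plan on $B(K,1,n)$ with $n>\beta K$, then $u_1\le\beta$, and (13) gives $F(K)-F(\beta)\le\beta_nK$. The equality case of (12), divided by $q$, reads $F(K)-F(\rho_q)=\rho_qK$. Since $F$ is increasing, we obtain $\beta_n>\rho_q$, which is false for large $n$. Hence $U_T/U_B>\beta$ on these lines. $\square$

Table 1 compares the two worst-case ratios.

**Table 1.** Suprema over lines of arbitrary length, to three decimals.

| Yield $q$ | $0.9$ | $0.75$ | $0.5$ | unrestricted |
|---|---|---|---|---|
| All-or-nothing, $U_T/U_0$ | $1.111$ | $1.333$ | $2$ | $\infty$ |
| Blind sampling, $U_T/U_B$ | $1.038$ | $1.098$ | $1.201$ | $1.634$ |

We turn to profit. As in [7], an operation costs $c_i$, an inspection costs $c_i'$, and an installed QCS costs $f_i'$ per time unit. A non-defective finished product earns $r_G$, and a defective one incurs a penalty $r_B$. All these numbers are nonnegative. The profit per time unit of a plan at an eligible rate $a$ is $R-C_M-C_I$, where
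$$R=aq(r_G+r_B),\qquad C_M=a\Big(r_Bz_N+\sum_ic_iz_{i-1}\Big),\qquad C_I=a\sum_ic_i'w_i+\sum_{i:\,w_i>0}f_i'.$$

**Corollary 4.4.** *For every plan and eligible rate $a>0$, some blind plan that uses no additional QCS earns, at the eligible rate $a/\rho$, a profit of at least*
$$\frac R\rho-\frac{C_M}{\sqrt\rho}-C_I.$$
*The coefficient $1/\rho$ cannot be increased. The ratio of the optimal tracked profit to the optimal blind profit is unbounded, even with $q=1/2$ and no fixed costs.*

**Proof.** Run Algorithm 3.1 with $b_i=\rho w_i$. Then $\hat w_i\le\rho w_i$ and $\hat z_i\le\sqrt\rho\,z_i$, which gives the first assertion. When all costs vanish, the second assertion is Theorem 4.3.

For the third, take $B(2,1,n)$ with $c_N=1$, $r_G=1+\varepsilon$, $0<\varepsilon<1$, and all other costs and the penalty equal to zero. The reference plan earns $\varepsilon/2$. A blind plan at rate $a$ earns $a(1+\varepsilon-u_1)/2\le a\varepsilon/2$, and this is positive only if $u_1<1+\varepsilon$. If in addition $a\ge4/n$, then (13) with $\beta=1/a$ gives
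$$\ln(1/\varepsilon)\le F(2)-F(u_1)\le4/a.$$
So every profitable blind plan has $a\le4/\min\{n,\ln(1/\varepsilon)\}$. Let $n\to\infty$ and $\varepsilon\to0$. $\square$

## 5. Unreliable QCSs

The two kinds of inspection error have opposite effects on our results.

Suppose first that a test at $QC_i$ rejects a defective product with probability $d_i\in(0,1]$, independently of all other tests, and never rejects a non-defective one. We allow a product to be tested repeatedly at the same QCS, with mean duration $x_i'$ for each test. Now $Y_i$ is a number of tests, and a plan is blind if these numbers are independent. Each test replaces the survival probability $X$ by $X-d_i(X-Q_i)$, and $w_i$ is the expected number of tests at $QC_i$. We take $U_B$ and $U_T$ to be suprema. Observation 2.1 carries over with the same proof.

**Proposition 5.1.** *With independent misses and repeated tests, the suprema of $U_T/U_B$ are still those of Theorem 4.3.*

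**Proof.** Error-free QCSs are a special case, in which repeating a test only adds load. So the lower bounds remain valid.

For the upper bounds it suffices to establish (6) for a blind plan with $\hat w_i\le b_i=\beta w_i$. The derivation of (7) is unchanged. Write $Q=Q_i<1$ and $d=d_i$. The function $F_Q\circ h$ is concave on $[Q,1]$, so by (5),
$$F_Q\big(h(X-d(X-Q))\big)\ge(1-d)F_Q(h(X))+dF_Q(h(Q))\ge F_Q(h(X))-d\beta X.$$
Summing over the tests at $QC_i$ shows that $\mathbb E\,F_Q(h(X))$ falls there by at most $d\beta w_i$.

The blind plan tests all remaining products in complete rounds for as long as the budget allows, and spends the rest of the budget on one randomly sampled round. A complete round has load at least $Q$, so there are finitely many rounds. A round that samples the fraction $s$ of a flow $z$ has load $sz$. By Lemma 3.3, with $ds$ in place of $s$, it either leaves the flow equal to $Q$ or lowers $F_Q(z)$ by at least $dsz$. Hence either $\hat z_i=Q$ or $F_Q(\hat z_i)\le F_Q(\hat z_{i-1})-d\beta w_i$. In both cases (6) follows from (7). $\square$

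Suppose instead that each test rejects every defective product, and also rejects a non-defective product with probability $\theta$, independently of other tests. Plans must then be compared by their output of non-defective products per time unit.

**Proposition 5.2.** *For every fixed $\theta\in(0,1)$, the ratio of the optimal tracked output to the optimal blind output is unbounded over all lines.*

**Proof.** Take $N=n+1$, $p_1=q$ and all other $p_i=1$. Let $x_i=1$ for $i\le n$, $x_N=1/q$, and $x_i'=n$ for all $i$. The plan that tests each product once, at a uniformly chosen station among $QC_1,\dots,QC_n$, can run at rate $1$. Its output is $g=(1-\theta)q$.

Fix $C>1$. Choose $q$ with $q^{\theta/2}<(1-\theta)/C$, and then $n\ge2C/g$. Suppose that a blind plan at an eligible rate $a$, necessarily at most $1$, has output at least $g/C$. Let $s_i$ be the probability that it tests a product arriving at $QC_i$. The flow per time unit is at least $g/C$ everywhere, so $s_i\le C/(ng)\le1/2$.

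Put $S=s_1+\dots+s_n$. The flow into $M_N$ is at least $a\prod_{i\le n}(1-s_i)\ge ae^{-2S}$, and it cannot exceed $q$. The output is therefore at most
$$aq\,e^{-\theta S}\le aq\,(q/a)^{\theta/2}\le q^{1+\theta/2}<g/C,$$
a contradiction. $\square$

## 6. Discussion

With error-free QCSs, allowing products to bypass inspection can multiply the throughput of a line by a factor approaching $N$. Traceability and on-line control together add at most a further factor of $1.6345$, and much less when the yield is high. Proposition 3.5 compares loads station by station. The same upper bound therefore holds when several product types, each with its own fixed route, share machines and inspectors: one applies it to each type separately. Corollary 4.4 and Proposition 5.2 identify two situations in which traceability can be worth arbitrarily much, namely thin profit margins and false rejections.

As in [7], eligibility allows a station to be fully utilized, so a stable implementation should run slightly below the stated rates. Our comparison does not account for holding costs.

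Several questions remain open. We have not determined the exact ratio for a fixed yield below $1/2$, nor whether Proposition 5.1 holds when tests may not be repeated. It would also be useful to know the exact ratio when each product carries a rewritable stamp with $k$ possible values. Theorem 4.3 settles the case $k=1$.
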